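\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\NE}{\mathrm{NE}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Analysis of Alternating Projections in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Anagnostides and Penna: in a zero-sum game with value zero and an interior equilibrium, alternating between unconstrained Optimistic Gradient Descent/Ascent (OGDA) and projection onto the simplexes finds an $\epsilon$-approximate Nash equilibrium in $\cO(\log^2(1/\epsilon))$ iterations. The original argument computes the limit of OGDA, analyzes an idealized algorithm that uses this limit, and then sums the errors caused by stopping early.

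We work directly with a finite run of OGDA. Such a run is a polynomial in one skew-symmetric matrix; it fixes the null space and contracts the orthogonal complement. The Pythagorean theorem and an elementary rounding step then show that each cycle of the actual algorithm shrinks the distance to the equilibria by a constant factor. As no error accumulates, the same proof improves the bound to $\cO(\log(1/\epsilon))$ iterations, with explicit constants.
\end{abstract}

\section{Introduction}

By Von Neumann's min-max theorem, the problem
\[
\min_{\x\in\Delta_n}\max_{\y\in\Delta_m}\x^TA\y
\]
has a saddle point for every matrix $A$, where $\Delta_n$ and $\Delta_m$ are the sets of mixed strategies. Many learning algorithms approach such a point only on average, and much effort has gone into methods whose iterates themselves converge. A central example is Optimistic Gradient Descent/Ascent (OGDA), which goes back to Popov \cite{Pop80} and was studied in bilinear games by Daskalakis et al.\ \cite{DISZ18}.

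Anagnostides and Penna \cite{AP20a} proposed to run OGDA for $T_s$ \emph{steps} without constraints, project the result onto the simplexes, and repeat for $T_p$ \emph{cycles}. Their main result \cite[Theorem 5.2]{AP20a} concerns games with value zero and an interior equilibrium, and any learning rate $0<\eta<1/(2\|A\|)$. It states that, for some $\alpha\in(0,1)$, an $\epsilon$-approximate equilibrium is reached with
\begin{equation}\label{eq:original}
T_p\in\cO\left(\frac{\log(1/\epsilon)}{\log(1/\alpha)}\right),
\qquad
T_s\in\cO\left(\frac{\log\bigl(1/((1-\alpha)\epsilon)\bigr)}{\log(1/\lambda)}\right),
\end{equation}
where $\lambda$ is the rate of convergence of unconstrained OGDA. This paper gives a simpler proof, for the same algorithm and under the same hypotheses.

\paragraph{Related Work}
The proof in \cite{AP20a} expands the powers of a block companion matrix as binomial sums, evaluates them through a matrix square root, and finds their limit by simultaneous diagonalization. It then compares the algorithm with exact alternating projections.

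There are several other treatments of the unconstrained dynamics. Peng et al.\ \cite{PDZC19} had already reduced them to scalar characteristic equations and identified the limit as an orthogonal projection; see also Zhang and Yu \cite{ZY20}. A concise frequency-domain analysis for square non-singular matrices appears in \cite{AP20b}. De Montbrun and Renault \cite{MR22} obtain the exact rate for every matrix, and for a wider range of learning rates than we need. Their explicit bound requires controlling the angles between the eigenvectors of the companion matrix. We use the same characteristic roots as these works, but we never form that matrix.

A different algorithm, OGDA with projections at every step, converges linearly in all matrix games, as shown by Wei et al.\ \cite{WLZL21}. Thus a logarithmic iteration count is not new for solving games; our subject is the algorithm of \cite{AP20a}.

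\paragraph{Our Contributions}
The main observation is that the error made by stopping OGDA early is \emph{orthogonal} to the space of unconstrained equilibria, and is at most a \emph{fraction} of the current distance to that space. It can therefore reduce the progress of a cycle, but cannot undo it. This removes the idealized algorithm, the computation of the limit of OGDA, and the summation of errors.

What remains is a geometric series (Lemma~\ref{lem:ogda}), a rounding step (Lemma~\ref{lem:round}), and one chain of inequalities (Theorem~\ref{thm:main}). The tools we take as known are the spectral theorem and the non-expansiveness of Euclidean projection. The conclusion is stronger than \eqref{eq:original}, since $T_s$ depends on neither $\epsilon$ nor $\alpha$, and $\alpha$ is explicit. The remarks and the appendix are not used in the proof.

\paragraph{Alternating Projections}
Obtaining a linear rate from a decrease in squared distance and an error bound is classical \cite{GPR67,BB93}, and \cite{AP20a} applies this scheme to exact projections. Bauschke, Noll and Phan \cite{BNP15} extend it to more general operators, and our final chain of inequalities is a simple instance of their idea. The existence of the error bound is argued in \cite{AP20a} from the closedness of the null space, which is not enough by itself: a disc and a tangent line admit no such bound. The claim is nevertheless true, by Hoffman's theorem \cite{Hof52}. We prove it directly, adapting the familiar device of moving towards an interior point \cite{GPR67,Rob75}.

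\section{Preliminaries}

\paragraph{Nash equilibrium}
Let $A\in\mathbb{R}^{n\times m}$ be non-zero, and let $\cZ=\Delta_n\times\Delta_m$. A pair $\z=(\x,\y)\in\cZ$ is an \emph{$\epsilon$-approximate Nash equilibrium} if
\begin{equation}\label{eq:nash}
\x^TA\y'-\epsilon\le\x^TA\y\le(\x')^TA\y+\epsilon
\qquad\text{for all }(\x',\y')\in\cZ.
\end{equation}
The set of equilibria, corresponding to $\epsilon=0$, is denoted by $\NE$. Their common payoff is the \emph{value} of the game. An equilibrium is \emph{interior} if all its coordinates are positive.

\paragraph{Optimistic Gradient Descent/Ascent}
Given $\z_{-1},\z_0\in\mathbb{R}^{n+m}$, unconstrained OGDA is the recursion
\begin{equation}\label{eq:ogda}
\z_t=\z_{t-1}-2J\z_{t-1}+J\z_{t-2},
\qquad
J=\eta\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.
\end{equation}
Let $\gamma=\|A\|$ and $\sigma$ be the largest and the smallest non-zero singular values of $A$. Throughout, $0<\eta<1/(2\gamma)$, and
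\[
\lambda=\sqrt{\frac{1+\sqrt{1-4\eta^2\sigma^2}}{2}}\in(2^{-1/2},1).
\]
This is the rate in \eqref{eq:original}, as the remark in Section~\ref{sec:ogda} confirms.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $d(\cdot,C)$ for the distance to a closed convex set $C$, and $\cP_C$ for the projection onto it. Null spaces are denoted by $\cN(\cdot)$, and we set
\[
N=\cN(J)=\cN(A^T)\times\cN(A),\qquad P=\cP_N.
\]
Inequalities between vectors hold coordinatewise, and $\log$ is the natural logarithm.

\section{A Finite Run of OGDA}\label{sec:ogda}

As in \cite{AP20a}, every run inside the algorithm starts with $\z_{-1}=\mathbf{0}$. Then \eqref{eq:ogda} gives $\z_t=Q_t\z_0$, where $Q_t=q_t(J)$ and the polynomials $q_t$ are defined by
\begin{equation}\label{eq:poly}
q_{-1}=0,\qquad q_0=1,\qquad q_t(\xi)=(1-2\xi)\,q_{t-1}(\xi)+\xi\,q_{t-2}(\xi).
\end{equation}

\begin{lemma}\label{lem:ogda}
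For every $t\ge0$, the matrix $Q_t$ is the identity on $N$, and it maps $N^\perp$ to itself with operator norm $\rho_t\le7\lambda^{t/2}$.
\end{lemma}

\begin{proof}
The first claim holds because $q_t(0)=1$. Since $J$ is skew-symmetric, it preserves $N^\perp$ and is unitarily diagonalizable there over $\mathbb{C}$. Its eigenvalues on $N^\perp$ have the form $i\theta$, where $|\theta|$ ranges over the non-zero singular values of $\eta A$. Hence $\rho_t=\max_\theta|q_t(i\theta)|$.

Fix such a $\theta$, and let $a>0$ satisfy $a^2=(1+\sqrt{1-4\theta^2})/2$. With $b=\theta/a$ we have $a^2+b^2=1$ and $|b|<2^{-1/2}<a\le\lambda$. The numbers
\[
r=a(a-ib),\qquad s=b(b-ia)
\]
have moduli $a$ and $|b|$, sum $1-2i\theta$, and product $-i\theta$. So at $\xi=i\theta$ the recursion \eqref{eq:poly} reads $q_t-sq_{t-1}=r(q_{t-1}-sq_{t-2})$. It follows that $q_t-sq_{t-1}=r^t$, and therefore
\begin{equation}\label{eq:sum}
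q_t(i\theta)=\sum_{j=0}^t r^{t-j}s^j.
\end{equation}
Finally, $|r|\le\sqrt\lambda$ and $|s|\le2^{-1/2}\le2^{-1/4}\sqrt\lambda$, so $|q_t(i\theta)|\le\lambda^{t/2}\sum_{j\ge0}2^{-j/4}<7\lambda^{t/2}$.
\end{proof}

\paragraph{Remark}
The convergence results of \cite{AP20a} for unconstrained games follow at once. By \eqref{eq:sum}, $q_t(i\theta)/r^t$ tends to $1/(1-s/r)\ne0$, and the largest $|r|$ equals $\lambda$; thus $\rho_t=\Theta(\lambda^t)$. For arbitrary $\z_{-1}$, induction gives $\z_t=Q_t\z_0+Q_{t-1}J\z_{-1}$, where $J\z_{-1}\in N^\perp$. So OGDA converges to $P\z_0$ from every initial state, and its worst-case rate is exactly $\lambda$.

\section{Distance to the Equilibria in Constrained Games}

From now on the game has value zero and an interior equilibrium $(\x^*,\y^*)$. Let $\mu>0$ be the smallest coordinate of this equilibrium, so that $n,m\le1/\mu$. The first part of the next statement is \cite[Proposition 4.3]{AP20a}; we include a proof.

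\begin{proposition}\label{prop:ne}
We have $\NE=\cZ\cap N$. Moreover, every $\z\in\cZ$ is an $\epsilon$-approximate equilibrium for $\epsilon=2\gamma\,d(\z,N)$.
\end{proposition}

\begin{proof}
For $\z=(\x,\y)\in\cZ$, both $\|A\y\|$ and $\|A^T\x\|$ are at most $\gamma\,d(\z,N)$. Probability vectors have norm at most $1$, so the same quantity bounds the absolute value of all three payoffs in \eqref{eq:nash}. This proves the second claim, and with it $\cZ\cap N\subseteq\NE$.

Conversely, let $(\x,\y)\in\NE$. As the value is zero, $A\y\ge\mathbf{0}$ and $(\x^*)^TA\y\le0$. Since $\x^*$ is positive, $A\y=\mathbf{0}$. Symmetrically, $A^T\x=\mathbf{0}$.
\end{proof}

Next we round a pair of strategies near $N$ to a nearby equilibrium.

\begin{lemma}\label{lem:round}
Every $\z\in\cZ$ satisfies $d(\z,\NE)\le\kappa\,d(\z,N)$, where $\kappa=4/\mu$.
\end{lemma}

\begin{proof}
Both $N$ and $\NE=\cZ\cap N$ are products over the two players, so it suffices to treat $\y$; the argument for $\x$ is the same. Let $\bp$ be the projection of $\y$ onto $\cN(A)$, let $\delta=\|\y-\bp\|$, and set
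\[
\bw=\bp+\frac{\delta}{\mu}\,\y^*\in\cN(A).
\]
Each coordinate of $\bp$ is within $\delta$ of the corresponding coordinate of $\y$. Hence $\bw\ge\y$, and the sum $c$ of the coordinates of $\bw$ satisfies $1\le c\le1+m\delta+\delta/\mu\le1+2\delta/\mu$. In particular, $\bw/c\in\Delta_m\cap\cN(A)$. The probability vectors $\y$ and $\bw/c$ both lie below $\bw$, so each is at $\ell_1$ distance $c-1$ from it. Thus $\|\y-\bw/c\|\le2(c-1)\le4\delta/\mu$.
\end{proof}

\section{Alternating Projections}

We now recall the algorithm. Projecting onto $\cZ$ amounts to projecting each player's vector onto its own simplex, and one cycle is the map $\z\mapsto\cP_{\cZ}(Q_{T_s}\z)$.

\begin{algorithm}[h]
\caption{Alternating Projections \cite{AP20a}}\label{alg:ap}
\KwIn{matrix $A$, starting point $\z_0^p\in\cZ$, learning rate $\eta$}
\For{$k:=1,\dots,T_p$}{
  run \eqref{eq:ogda} for $T_s$ steps from $\z_{-1}:=\mathbf{0}$ and $\z_0:=\z_{k-1}^p$\;
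  $\z_k^p:=\cP_{\cZ}(\z_{T_s})$\;
}
\Return $\z_{T_p}^p$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that the game has value zero and an interior equilibrium with smallest coordinate $\mu$. Let $0<\eta<1/(2\gamma)$ and $\alpha=\sqrt{1-\mu^2/32}$. For every $\epsilon>0$ and every starting point in $\cZ$, Algorithm~\ref{alg:ap} returns an $\epsilon$-approximate Nash equilibrium whenever
\[
T_p\ge\frac{\log(4\gamma/\epsilon)}{\log(1/\alpha)}
\qquad\text{and}\qquad
T_s\ge\frac{5}{\log(1/\lambda)}.
\]
Moreover, for such $T_s$ we have $d(\z_k^p,\NE)\le2\alpha^k$ for every $k$.
\end{theorem}

\begin{proof}
Write $Q=Q_{T_s}$ and $\rho=\rho_{T_s}$, so that $\rho^2\le49e^{-5}<1/2$ by Lemma~\ref{lem:ogda}. Consider a cycle from $\z\in\cZ$ to $\z'=\cP_{\cZ}(Q\z)$, and let $\bu\in\NE=\cZ\cap N$. By the same lemma,
\[
Q\z-\bu=(P\z-\bu)+Q(\z-P\z),
\]
with the first term in $N$ and the second in $N^\perp$. The map $\cP_{\cZ}$ is non-expansive and fixes $\bu$, so the Pythagorean theorem gives
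\begin{equation}\label{eq:pyth}
\|\z'-\bu\|^2\le\|P\z-\bu\|^2+\rho^2\|\z-P\z\|^2=\|\z-\bu\|^2-(1-\rho^2)\,d(\z,N)^2.
\end{equation}
Taking $\bu=\cP_{\NE}(\z)$ and applying Lemma~\ref{lem:round}, we obtain
\begin{equation}\label{eq:contract}
d(\z',\NE)^2\le\left(1-\frac{1-\rho^2}{\kappa^2}\right)d(\z,\NE)^2\le\alpha^2\,d(\z,\NE)^2.
\end{equation}
The diameter of $\cZ$ is at most $2$, so $d(\z_k^p,N)\le d(\z_k^p,\NE)\le2\alpha^k$. By Proposition~\ref{prop:ne}, the output satisfies \eqref{eq:nash} with error at most $4\gamma\alpha^{T_p}\le\epsilon$.
\end{proof}

This proves \eqref{eq:original}, and for a fixed game and learning rate it gives $T_pT_s\in\cO(\log(1/\epsilon))$. The factor $4\gamma$ can be absorbed into $\alpha$ if one wants absolute constants in \eqref{eq:original}. Indeed, the normalization $\max_{i,j}|A_{ij}|=1$ of \cite{AP20a} gives $\gamma\ge1$, and for $\epsilon\le1/2$ we have $\log(4\gamma/\epsilon)\le\log_2(8\gamma)\log(1/\epsilon)$. It then suffices to replace $\alpha$ by $\alpha^{1/\log_2(8\gamma)}$.

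\paragraph{Remark}
Nothing is lost by our explicit choice of $\alpha$. The proof in \cite{AP20a} uses $\alpha_0=\sqrt{1-1/\kappa^2}$, where $\kappa\ge1$ is any constant for which the bound of Lemma~\ref{lem:round} holds. For such $\kappa$ and any $\rho\le1$, the first inequality in \eqref{eq:contract} remains valid, with factor $(1-\rho^2)\alpha_0^2+\rho^2$. By convexity, the $k$-th power of this factor is at most $\alpha_0^{2k}+\rho^2$. Hence
\[
d(\z_{T_p}^p,\NE)\le2\alpha_0^{T_p}+14\lambda^{T_s/2},
\]
a bound that is trivial when $\rho>1$. So \eqref{eq:original} also holds with the original parameter $\alpha_0$.

\paragraph{Remark}
With $T_s$ as in the theorem, the iterates converge to a single equilibrium. By \eqref{eq:pyth}, all iterates from $\z_k^p$ onwards lie in the ball of radius $2\alpha^k$ around $\cP_{\NE}(\z_k^p)$. They therefore form a Cauchy sequence, whose limit lies in $\NE$ and within $4\alpha^k$ of $\z_k^p$.

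\section{Concluding Remarks}

The inner loop of Algorithm~\ref{alg:ap} does not have to compute an accurate projection. It only has to fix $N$ and contract $N^\perp$, and any linear method with these two properties could replace OGDA in the proof. We have kept the assumptions of value zero and an interior equilibrium. The question raised in \cite{AP20a}, of adapting the algorithm to arbitrary games, is not addressed here.

\begin{thebibliography}{WLZL21}

\bibitem[AP20a]{AP20a}
I.~Anagnostides and P.~Penna.
Solving zero-sum games through alternating projections.
arXiv:2010.00109, 2020.

\bibitem[AP20b]{AP20b}
I.~Anagnostides and P.~Penna.
A robust framework for analyzing gradient-based dynamics in bilinear games.
arXiv:2010.03211, 2020.

\bibitem[BB93]{BB93}
H.~H. Bauschke and J.~M. Borwein.
On the convergence of von Neumann's alternating projection algorithm for two sets.
\emph{Set-Valued Analysis}, 1:185--212, 1993.

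\bibitem[BNP15]{BNP15}
H.~H. Bauschke, D.~Noll, and H.~M. Phan.
Linear and strong convergence of algorithms involving averaged nonexpansive operators.
\emph{J. Math. Anal. Appl.}, 421:1--20, 2015. arXiv:1402.5460.

\bibitem[DISZ18]{DISZ18}
C.~Daskalakis, A.~Ilyas, V.~Syrgkanis, and H.~Zeng.
Training GANs with optimism.
In \emph{ICLR}, 2018. arXiv:1711.00141.

\bibitem[GPR67]{GPR67}
L.~G. Gubin, B.~T. Polyak, and E.~V. Raik.
The method of projections for finding the common point of convex sets.
\emph{USSR Comput. Math. Math. Phys.}, 7(6):1--24, 1967.

\bibitem[Hof52]{Hof52}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem[MR22]{MR22}
\'E.~de Montbrun and J.~Renault.
Optimistic gradient descent ascent in zero-sum and general-sum bilinear games.
arXiv:2208.03085, 2022.

\bibitem[PDZC19]{PDZC19}
W.~Peng, Y.-H. Dai, H.~Zhang, and L.~Cheng.
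Training GANs with centripetal acceleration.
arXiv:1902.08949, 2019.

\bibitem[Pop80]{Pop80}
L.~D. Popov.
A modification of the Arrow--Hurwicz method for search of saddle points.
\emph{Mathematical Notes}, 28:845--848, 1980.

\bibitem[Rob75]{Rob75}
S.~M. Robinson.
An application of error bounds for convex programming in a linear space.
\emph{SIAM J. Control}, 13:271--273, 1975.

\bibitem[WLZL21]{WLZL21}
C.-Y. Wei, C.-W. Lee, M.~Zhang, and H.~Luo.
Linear last-iterate convergence in constrained saddle-point optimization.
In \emph{ICLR}, 2021. arXiv:2006.09517.

\bibitem[ZY20]{ZY20}
G.~Zhang and Y.~Yu.
Convergence of gradient methods on bilinear zero-sum games.
In \emph{ICLR}, 2020. arXiv:1908.05699.

\end{thebibliography}

\appendix

\section{A Fixed Number of Steps}

The choice of $T_s$ in Theorem~\ref{thm:main} depends on $\lambda$, which may be unknown. If one only wants linear convergence, an absolute constant suffices. We have not optimized it.

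\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main} on the game and the learning rate, $d(\z_k^p,\NE)$ decreases geometrically in $k$ for every fixed $T_s\ge11$.
\end{proposition}

\begin{proof}
By the first inequality in \eqref{eq:contract}, it is enough to show that $\rho_t<1$ for $t\ge11$. We use the notation from the proof of Lemma~\ref{lem:ogda}. If $a^2\le5/8$, then \eqref{eq:sum} gives $|q_t(i\theta)|\le(t+1)(5/8)^{t/2}$, which is below $0.91$ at $t=11$ and decreases afterwards. If $a^2>5/8$, then
\[
2a^2-1-a^6=(1-a^2)(a^4+a^2-1)>0,
\]
so $r-s=2a^2-1>a^6$. Summing \eqref{eq:sum}, we get
\[
|q_t(i\theta)|=\frac{|r^{t+1}-s^{t+1}|}{r-s}\le\frac{a^{t-1}(a^2+b^2)}{a^6}=a^{t-7}<1.\qedhere
\]
\end{proof}

\end{document}
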